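\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
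\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ly}{Ly}
\DeclareMathOperator{\supp}{supp}

\title{Exact Worst-Case Tails under Signature-Induced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotics of worst-case tail probabilities of signature scores over the signature-induced optimal transport ambiguity sets of Ichiba and Shi. Their bound comes from a feature-space relaxation and always decays like $1/b$ in the threshold $b$. For every word set we give a baseline-only bound that is never larger and is asymptotically equivalent to the true path-level value. When the word set is closed under permuting and deleting letters, as every full truncation is, we prove an exact power law in all dimensions and at all levels: the two-sided worst-case tail of every nonconstant score in the selected coordinates is asymptotic to $\kappa_*b^{-\gamma}$. The exponent $\gamma\ge1$ is rational and is computed by linear programming. The constant $\kappa_*>0$ has a variational formula that does not involve the baseline. The one-sided limits exist too, and at least one of them is positive. An example shows that the other tail can be exponentially light.
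\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Capital levels are set by the far tail of a loss. When the law of the underlying path is uncertain, the relevant tail is the worst one in an ambiguity set, and its rate of decay determines the cost of robustness. A worst-case tail of order $b^{-\gamma}$ calls for capital of order $\eps^{-1/\gamma}$ at risk level $\eps$. An upper bound with the wrong exponent therefore overstates the capital by an unbounded factor.

\citet{IS} introduced ambiguity sets built from path signatures. One selects normalized coordinates $\Phi=(\phi_I)_{I\in\cW}$ of the time-augmented signature and budgets $\delta_I>0$. A law $Q$ belongs to the Sig-OT set $\cU_\delta(P_0)$ if one coupling with the baseline $P_0$ moves each $\phi_I$ by at most $\delta_I$ in mean. For the score $s_\ell=\sum_I\ell_I\phi_I$, their Theorem~3.5 bounds $\fP_\delta(s_\ell\ge b):=\sup_{Q\in\cU_\delta(P_0)}Q(s_\ell\ge b)$ by letting the features range over all of $\R^{\cW}$. The resulting bound is asymptotic to
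\[
 \kappa(\ell,\delta)/b,\qquad \kappa(\ell,\delta):=\sum_{I\in\cW}|\ell_I|\delta_I,
\]
for every score. Their Appendix~B shows, for two words and a Dirac baseline, that the relaxation can be strict. It leaves the size of the gap undetermined in general.

We find the asymptotics of the unrelaxed problem. Let $\cW$ consist of all words up to some length, or more generally be closed under permuting and deleting letters. Theorem~\ref{thm:main} gives, for every nonconstant $s=s_\ell$,
\begin{equation}\label{eq:intro}
 \lim_{b\to\infty}b^{\gamma}\,\fP_\delta(s\ge b)
 =\inf\Big\{\sum_I\lambda_I\delta_I:\ \lambda\ge0,\ \ s_+^{\gamma}-\sum_I\lambda_I|\phi_I|\text{ is bounded above}\Big\},
\end{equation}
where $1/\gamma$ is the largest value of finitely many explicit linear programs. The same formula holds with $|s|$ in place of $s$, and then the limit is always positive. For a scalar path on $[0,1]$ and words up to length four, the setting of the option experiments of \citet{IS}, some exponents are as follows.
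\begin{center}
\begin{tabular}{lcccc}
\toprule
Score & $X_1$ & $\int_0^1X_t\,dt$ & $X_1\int_0^1X_t\,dt$ & $\int_0^1X_t^2\,dt$\\
\midrule
Exponent of the relaxed bound & $1$&$1$&$1$&$1$\\
True exponent & $4$&$2$&$8/5$&$1$\\
\bottomrule
\end{tabular}
\end{center}

The difficulty lies in the set of realizable signatures. Because time only increases, this set is constrained by inequalities as well as by shuffle identities, and we have no finite description of it. We prove two substitutes. First, for the purpose of computing growth rates, H\"older's inequality accounts for all the inequality constraints. Second, the set has semialgebraic inner approximations whose relative error is uniformly small at all scales. The first fact gives the exponent, and the second gives the existence of the limit.

\paragraph{Contribution.}
For an arbitrary word set, we sharpen Theorem~3.5 of \citet{IS} to a bound that is valid at every threshold and asymptotically exact (Proposition~\ref{prop:bound}). For the closed word sets above, we obtain the exact exponent and constant (Theorem~\ref{thm:main}). That theorem also covers scores that use words outside $\cW$, to which the relaxed bound does not apply. The limit in \eqref{eq:intro} can vanish for one of $s$ and $-s$. In that case we do not give a power law, and Appendix~\ref{app:exp} shows that none holds in general.

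\paragraph{Connections to the literature.}
Transport duality for model risk is developed by \citet{BM} and \citet{GK}, and several budgets under one coupling appear in \citet{COB}. The closest tail result is Proposition~3.1 of \citet{BAE}. On the half-line with cost $|y^k-z^k|$, it shows that the worst-case tail around a regularly varying baseline of index above $k$ is asymptotic to $\delta b^{-k}$; see also \citet{Deo}. Our Proposition~\ref{prop:bound} extends that independence of the baseline. In their setting the exponent is part of the cost, whereas here it must be extracted from the geometry of signatures. Growth of polynomials on semialgebraic sets is studied by \citet{MN}. For time-augmented signatures, \citet{BJA} study linear relations, and \citet{AAS} use Lyndon words to obtain upper bounds for scalar paths.

Our proofs borrow three ideas. The reduction of a control system with drift to a moment cone by fast switching comes from \citet{AG} and \citet{Agr}. The correspondence between moment cones and convex functions of the exponent comes from \citet{BRSVY}; Lemma~\ref{lem:cone} is a uniform version suited to our problem. Lemma~\ref{lem:sym} combines the accessibility argument of \citet{Kre} with the symmetrization argument of \citet{Sus}. We prove the versions that we use.

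\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting and recalls the relaxed bound. Section~\ref{sec:theory} contains the new bound, the linear programs and the tail theorem. Section~\ref{sec:examples} computes exponents and constants, and Section~\ref{sec:conclusion} lists open questions. Appendices~\ref{app:box} and~\ref{app:approx} prove the two geometric results. Appendix~\ref{app:exp} gives the exponential example.

\section{Preliminaries}
\label{sec:prelim}

Paths start at $0\in\R^d$ and are indexed by $[0,1]$; another horizon only changes the normalizers. We write $\N=\{0,1,\dots\}$ and use $|\cdot|$ for the $\ell^1$ norm of a vector and for the length of a word. Constants $c,C>0$ may change from line to line.

\subsection{Path signatures and graded charts}

For a word $I$ in $\{0,1,\dots,d\}$, let $S^I_{a,t}(x)$ be the corresponding iterated integral of the time-augmented path over $[a,t]$, and let $S^I=S^I_{0,1}$. The letter $0$ is time and the others are \emph{spatial}. For $d=1$ we also write the two letters as $t$ and $X$. A \emph{score} is a finite linear combination of the $S^I$, with $S^\emptyset=1$.

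We assume that the path space $\cX$ is Polish, that the $S^I$ are Borel on it, and that
\begin{enumerate}[label=(A)]
\item $\cX$ contains all piecewise linear paths, and every truncated time-augmented signature of an element of $\cX$ is a limit of those of piecewise linear paths.
\end{enumerate}
This covers absolutely continuous paths and geometric rough paths, such as Stratonovich lifts of diffusions.

For a finite ordered alphabet $\mathsf A$, let $G^N(\mathsf A)$ be the group of step-$N$ group-like tensors. Write $g^L$ for the coordinate of $g$ at the word $L$, and $\Ly(\mathsf A)$ for the set of Lyndon words of length at most $N$. For $\rho\in(\R\setminus\{0\})^{\mathsf A}$, let $\rho^L$ be the product of the $\rho_a$ over the letters of $L$, counted with multiplicity. The dilation $(\Delta_\rho g)^L=\rho^Lg^L$ is a group automorphism. A scalar $\rho$ stands for a constant vector.

\begin{proposition}[Standard facts]\label{prop:standard}
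\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The map $g\mapsto(g^L)_{L\in\Ly(\mathsf A)}$ is a bijection from $G^N(\mathsf A)$ onto $\R^{\Ly(\mathsf A)}$ with polynomial inverse. The Lie algebra has a basis $(P_L)_{L\in\Ly(\mathsf A)}$, where $P_L$ is an iterated bracket of the letters of $L$ \citep{Rad,Reu}.
\item Every element of $G^N(\mathsf A)$ is the truncated signature of a piecewise linear path in $\R^{\mathsf A}$ \citep[Chow's theorem; see][Chapter~7]{FV}.
\end{enumerate}
\end{proposition}

\begin{definition}[Graded chart]
A graded chart is a polynomial bijection $\eta:G^N(\mathsf A)\to\R^{\Ly(\mathsf A)}$ with polynomial inverse such that $\eta_a(g)=g^a$ for letters $a$, and $\eta_L\circ\Delta_\rho=\rho^L\eta_L$ for all $L$ and $\rho$.
\end{definition}

The Lyndon chart $\eta_L(g)=g^L$ is an example. Comparing homogeneous parts under $\Delta_\rho$ shows that the polynomials converting between word coordinates and a graded chart can be taken to preserve the number of occurrences of every letter.

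We also use two facts from real algebraic geometry \citep[Chapter~2]{BCR}. A set defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic function on a half-line is eventually monotone, and so converges at infinity if it is bounded.

\subsection{Sig-OT ambiguity and the relaxed bound}

Fix a nonempty finite set $\cW$ of nonempty words, normalizers $r_I>0$ and budgets $\delta\in(0,\infty)^{\cW}$. Put $\phi_I=S^I/r_I$, and $\|h\|_\lambda=\sum_I\lambda_I|h_I|$ for $\lambda\in\R_+^{\cW}$. For a Borel set $A\subseteq\cX$, let
\[
 \fP_\delta(A):=\sup\Big\{Q(A):\text{ some }\pi\in\Pi(Q,P_0)\text{ has }\int|\phi_I(y)-\phi_I(x)|\,\pi(dy,dx)\le\delta_I\text{ for all }I\in\cW\Big\},
\]
where $\Pi(Q,P_0)$ is the set of couplings. Expectations refer to $X\sim P_0$. Our only assumption on the baseline is that $\Phi(X)$ is integrable, that is,
\[
 \E Z<\infty,\qquad Z:=\max_{I\in\cW}|\phi_I(X)|/\delta_I .
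\]
For $\ell\ne0$ and $D=(b-s_\ell(X))_+$, Theorem~3.5 of \citet{IS} states that
\begin{equation}\label{eq:relaxed}
 \fP_\delta(s_\ell\ge b)\le\fV_\delta(\ell,b):=\inf_{\theta>0}\big\{\theta\kappa(\ell,\delta)+\E(1-\theta D)_+\big\},
\end{equation}
and that $\fV_\delta(\ell,b)$ is the exact worst-case probability when $\cX$ is replaced by the feature space $\R^{\cW}$.

\section{Worst-Case Tails on Path Space}
\label{sec:theory}

We first remove the baseline from the problem. What remains is a deterministic question about how fast a score can grow with $\Phi$, which we then solve.

\subsection{A baseline-only bound that is exact for rare events}

For a nonempty Borel set $A\subseteq\cX$, define
\[
 a_\lambda(A):=\inf_{y\in A}\|\Phi(y)\|_\lambda,\qquad
 \fp_\delta(A):=\inf\{\lambda\cdot\delta:\lambda\in\R_+^{\cW},\ a_\lambda(A)\ge1\}\in(0,\infty].
\]
The feasible set is closed and $\delta>0$, so a finite infimum is attained. Comparing $\lambda$ with constant vectors gives
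\begin{equation}\label{eq:order}
 \frac{\min_I\delta_I}{\inf_A|\Phi|}\le\fp_\delta(A)\le\frac{|\delta|}{\inf_A|\Phi|}.
\end{equation}
For $A=\{s_\ell\ge b\}$, define also
\begin{equation}\label{eq:B}
 \fB_\delta(\ell,b):=\inf_{\theta\ge0,\ \lambda\in\R_+^{\cW}}\Big\{\theta\kappa(\ell,\delta)+\lambda\cdot\delta+\E\Big(1-\theta D-\big(a_\lambda(A)-\|\Phi(X)\|_\lambda\big)_+\Big)_+\Big\}.
\end{equation}

\begin{proposition}[Asymptotically exact bound]\label{prop:bound}
Let $\cW$ be arbitrary, let $A$ be a nonempty Borel set, and put $p=\fp_\delta(A)$. For $0<\eps\le1$,
\begin{equation}\label{eq:sandwich}
 1\wedge\frac1{1/p+\E Z}\ \le\ \fP_\delta(A)\ \le\ (1+\eps)p+P_0\Big(Z>\frac{\eps}{2p}\Big).
\end{equation}
Hence $\fP_\delta(A)\sim\fp_\delta(A)$ as $\fp_\delta(A)\to0$. For $A=\{s_\ell\ge b\}$,
\[
 \fP_\delta(s_\ell\ge b)\le\fB_\delta(\ell,b)\le\fV_\delta(\ell,b).
\]
If $s_\ell$ is unbounded above, then $\fB_\delta(\ell,b)\sim\fP_\delta(s_\ell\ge b)$ as $b\to\infty$. In all cases $\fV_\delta(\ell,b)\sim\kappa(\ell,\delta)/b$.
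\end{proposition}

\begin{proof}
Let $A=\{s_\ell\ge b\}$ and $c(y,x)=\sum_I(\theta|\ell_I|+\lambda_I)|\phi_I(y)-\phi_I(x)|$. For $y\in A$ and any $x$,
\[
 c(y,x)\ge e(x):=\theta(b-s_\ell(x))_++\big(a_\lambda(A)-\|\Phi(x)\|_\lambda\big)_+ .
\]
Thus $\mathbf 1_A(y)\le c(y,x)+(1-e(x))_+$ for all $x,y$. Integrating against a feasible coupling gives $\fP_\delta\le\fB_\delta$, and the choice $\lambda=0$ gives $\fB_\delta\le\fV_\delta$. With $\theta=0$ the argument applies to every $A$.

If $p<\infty$, take $\theta=0$ and let $\lambda$ be $1+\eps$ times a minimizer for $p$. Then $a_\lambda(A)\ge1+\eps$ and $\|\Phi(X)\|_\lambda\le2pZ$, so $e(X)\ge1$ when $Z\le\eps/(2p)$. This proves the upper bound in \eqref{eq:sandwich}, and the same upper bound for $\fB_\delta$.

For the lower bound, let $0<p'<p$. The convex hull of $\{(|\phi_I(y)|)_I:y\in A\}$ meets $\{h:h\le\delta/p'\}$. Otherwise separation gives $\lambda\ge0$, $\lambda\ne0$, with $a_\lambda(A)\ge\lambda\cdot\delta/p'$, and scaling $\lambda$ gives $p\le p'$. So some finitely supported probability $\nu$ on $A$ has $\int|\phi_I|\,d\nu\le\delta_I/p'$ for all $I$. The coupling
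\[
 t\,\nu\otimes P_0+(1-t)(\mathrm{id},\mathrm{id})_\#P_0,\qquad t=1\wedge(1/p'+\E Z)^{-1},
\]
has $I$th cost at most $t\delta_I(1/p'+\E Z)\le\delta_I$. Its first marginal gives $A$ mass at least $t$. Let $p'\uparrow p$.

Integrability of $Z$ gives $P_0(Z>\eps/(2p))=o(p)$ as $p\to0$. Since $\fp_\delta(s_\ell\ge b)\le\kappa(\ell,\delta)/b$ for $b>0$, the equivalences for $\fP_\delta$ and $\fB_\delta$ follow. Finally, the proof applies unchanged to the half-space $\{\ell\cdot h\ge b\}$ in $\R^{\cW}$ with $\Phi=\mathrm{id}$. There $a_\lambda\ge1$ if and only if $\lambda_I\ge|\ell_I|/b$ for all $I$, so $p=\kappa(\ell,\delta)/b$.
\end{proof}

The bound \eqref{eq:B} stays valid if $a_\lambda(A)$ is replaced by a lower bound. In particular, a pathwise inequality $(s_\ell)_+^\gamma\le C+\|\Phi\|_\lambda$ lets one use $b^\gamma-C$ for $b>0$.

\subsection{Moment coordinates and the growth program}

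The \emph{type} $\tau(I)\in\N^{d+1}$ of a word counts the occurrences of each letter.

\begin{definition}[Complete word set]
The set $\cW$ is complete if it contains every nonempty word $I'$ with $\tau(I')\le\tau(I)$ for some $I\in\cW$.
\end{definition}

The full truncation $\cW_N=\{I:1\le|I|\le N\}$ is complete. So is any truncation that gives the letters different positive weights. For the rest of this section $\cW$ is complete, $s$ is a score, and $N$ bounds the lengths of all words in $\cW$ and in $s$.

For a piecewise linear path $x$, let $\xi(t)\in\R^n$ collect the running spatial coordinates $\xi_J(t)=S^J_{0,t}(x)$, $J\in\Ly(\{1,\dots,d\})$. For $\alpha\in\N^n$, put $\xi^\alpha=\prod_J\xi_J^{\alpha_J}$ and $\tau(\alpha)=(1,0,\dots,0)+\sum_J\alpha_J\tau(J)$. We regard
\[
 \cL:=\{\alpha\in\N^n:|\tau(\alpha)|\le N\}
\]
as a new alphabet, in any fixed order. Define the \emph{moment path} $Y$ in $\R^{\cL}$ by
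\[
 Y_\alpha(t):=\int_0^t\xi(a)^\alpha\,da ,
\]
and let $g(x)\in\cG:=G^N(\cL)$ be its signature. For the zero letter, $g(x)^{\zero}=1$.

\begin{definition}[Moment coordinates]
Fix a graded chart $\eta$ of $\cG$. The moment coordinates $z(x)=(z_j(x))_{j\in\cJ}$ consist of the \emph{terminal} coordinates $z_J=\xi_J(1)$ and the coordinates $z_L=\eta_L(g(x))$ for $L\in\Ly(\cL)\setminus\{\zero\}$. The closure in $\R^{\cJ}$ of their values over all piecewise linear paths is denoted by $\cZ$.
\end{definition}

For $d=1$ and the Lyndon chart, these are $x_1$ and integrals of the form $\int_{t_1<\dots<t_k}x_{t_1}^{\alpha_1}\cdots x_{t_k}^{\alpha_k}\,dt$.

Let $\tau(L)$ be the sum of the types of the letters of $L$. For $m\in\N^{\cJ}$, put $\tau(m)=\sum_jm_j\tau(j)$, and define the finite set
\[
 \cM:=\{m\in\N^{\cJ}:\tau(m)\le\tau(I)\text{ for some }I\in\cW\}.
\]

\begin{lemma}[Normal form]\label{lem:normal}
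Each $S^I$ with $|I|\le N$ is a linear combination of monomials $z^m$ with $\tau(m)\le\tau(I)$. The families $\{1\}\cup\{\phi_I\}_{I\in\cW}$ and $\{z^m\}_{m\in\cM}$ have the same span. In particular,
\begin{equation}\label{eq:norm}
 c\,(1+|\Phi|)\le\max_{m\in\cM}|z^m|\le C\,(1+|\Phi|)\qquad\text{on }\cZ .
\end{equation}
\end{lemma}

\begin{proof}
Write $I=I_00I_1\cdots0I_k$ with spatial words $I_i$, possibly empty. With $t_0=0$ and $t_{k+1}=1$,
\[
 S^I=\int_{0<t_1<\dots<t_k<1}\ \prod_{i=0}^kS^{I_i}_{t_i,t_{i+1}}\,dt_1\cdots dt_k .
\]
By Chen's identity $S_{a,t}=S_{0,a}^{-1}\otimes S_{0,t}$ and Proposition~\ref{prop:standard}(i), the $i$th factor is a polynomial in $\xi(t_i)$ and $\xi(t_{i+1})$ whose monomials have type $\tau(I_i)$. So $S^I$ is a combination of terms $\xi(1)^\beta g(x)^{\alpha_1\cdots\alpha_k}$ of type $\tau(I)$. Expanding in the chart and setting $\eta_{\zero}=1$ proves the first claim.

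Conversely, a product of running signature coordinates is a linear combination of such coordinates by the shuffle identity, and the types add. Integration in time appends the letter $0$. Hence $z^m$ is a combination of coordinates $S^I$ with $\tau(I)=\tau(m)$. For $m\in\cM\setminus\{0\}$ these words lie in $\cW$, by completeness.
\end{proof}

We now view $s$ and $\Phi$ as polynomials in $z$. They are unique, because $\cZ$ has nonempty interior by Proposition~\ref{prop:box}(ii) below. Let $\supp s$ be the set of exponents of the monomials of $s$. By (A), the images of $\cX$ and of $\cZ$ under $(s,\Phi)$ have the same closure. We use this to pass between paths and points of $\cZ$.

Call a letter $\alpha\in\cL$ \emph{even} if all its entries are even. Call $w\in\R^{\cL}$ \emph{convex} if for each $\alpha$ there is $v_\alpha\in\R^n$ with
\begin{equation}\label{eq:convex}
 w_\beta\ge w_\alpha+v_\alpha\cdot(\beta-\alpha)\qquad\text{for all }\beta\in\cL .
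\end{equation}
By linear programming duality, this is equivalent to $w_\alpha\le\sum_\beta t_\beta w_\beta$ for every convex combination $\alpha=\sum_\beta t_\beta\beta$ in $\cL$. Write $w(L)$ for the sum of $w$ over the letters of $L$.

\begin{definition}[Growth program]
Let $\cK$ be the set of pairs $(u,w)\in\R_+^{\cJ}\times\R_+^{\cL}$ such that
\begin{enumerate}[label=(K\arabic*)]
\item $w$ is convex and $w_{\zero}=0$;
\item $u_L\le w(L)$ for $L\in\Ly(\cL)\setminus\{\zero\}$, with equality when $L$ is a single even letter;
\item $m\cdot u\le1$ for all $m\in\cM$.
\end{enumerate}
The growth exponent of $s$ is
\begin{equation}\label{eq:LP}
 \vartheta(s):=\max_{m\in\supp s}\ \sup_{(u,w)\in\cK}m\cdot u .
\end{equation}
\end{definition}

For a path with $|\Phi|$ of order $R$, one should read $R^{u_j}$ as the size of $z_j$ and $R^{w_\alpha}$ as the size of $\int_0^1|\xi^\alpha|\,dt$. Condition (K1) is then H\"older's inequality, and (K2) allows cancellation in every integral except that of an even monomial.

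By \eqref{eq:convex}, $\cK$ is a projection of a rational polyhedron, and so is one itself. A finite $\vartheta(s)$ is therefore rational and attained. If $s$ is nonconstant, then $\vartheta(s)>0$: for small $\eps>0$, take $w_\alpha=\eps|\alpha|$, $u_L=w(L)$ and $u_J=\eps$. If $s=s_\ell$, then $\supp s\subseteq\cM$ and $\vartheta(s)\le1$.

\subsection{The geometry of realizable signatures}

Call a word over $\cL$ \emph{balanced} if each non-even letter occurs in it an even number of times. Call $z_j$ a \emph{signed} coordinate if it is terminal or is indexed by an unbalanced word. Call $(u,w)\in\cK$ \emph{saturated} if $u_L=w(L)$ for all balanced $L$. We will be able to cancel signed coordinates at will. The next lemma shows that there is no need to cancel the others.

\begin{lemma}[Saturation]\label{lem:sat}
Let $(u,w)\in\cK$, and obtain $\bar u\ge u$ by replacing $u_L$ with $w(L)$ for every balanced $L$. Then $(\bar u,w)\in\cK$.
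\end{lemma}

\begin{proof}
Only (K3) needs proof. Let $m\in\cM$. In each balanced factor $z_L$ of $z^m$, group the non-even letters into equal pairs. Replace $z_L$ by the product of one factor $z_{2\alpha}$ for each pair $(\alpha,\alpha)$ and one factor $z_\beta$ for each occurrence of a nonzero even letter $\beta$. Since $\tau(2\alpha)\le2\tau(\alpha)$, each such $2\alpha$ lies in $\cL$, and the new monomial $z^{m'}$ has $m'\in\cM$. By (K1) and (K2), $2w_\alpha\le w_{2\alpha}=u_{2\alpha}$, $w_\beta=u_\beta$ and $w_{\zero}=0$. Hence $m\cdot\bar u\le m'\cdot u\le1$.
\end{proof}

\begin{proposition}[Outer and inner boxes]\label{prop:box}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $x$ be piecewise linear and $R=2\max_{m\in\cM}|z(x)^m|$. There is a saturated $(u,w)\in\cK$ such that, for all $\alpha$ and $j$,
\[
 R^{w_\alpha}=1\vee\int_0^1|\xi(t)^\alpha|\,dt,\qquad |z_j(x)|\le CR^{u_j}.
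\]
The constant $C$ does not depend on $x$.
\item There is a compact box $\cB\subset\R^{\cJ}$ with nonempty interior, symmetric about zero in every signed coordinate, such that
\[
 (R^{u_j}y_j)_{j\in\cJ}\in\cZ\qquad\text{for all }y\in\cB,\ R\ge1\text{ and saturated }(u,w)\in\cK .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:box}.
\end{proof}

\begin{corollary}[Sharp growth]\label{cor:growth}
Let $s$ be nonconstant and $\vartheta=\vartheta(s)$. If $\vartheta<\infty$, then $|s|\le C(1+|\Phi|)^{\vartheta}$ on $\cZ$, and for each $R\ge1$ some point of $\cZ$ has $|\Phi|\le CR$ and $|s|\ge cR^\vartheta$. If $\vartheta=\infty$, then $s$ is unbounded on a subset of $\cZ$ where $\Phi$ is bounded. In particular, $\vartheta(s)$ depends neither on the chart nor on $N$.
\end{corollary}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:box}(i) and \eqref{eq:norm}. For saturated $(u,w)$, the points in Proposition~\ref{prop:box}(ii) satisfy $|\Phi|\le C\max_{m\in\cM}R^{m\cdot u}\le CR$. On polynomials supported in $\supp s$, the supremum over $\cB$ is a norm, and so is equivalent to the largest absolute coefficient. Therefore
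\begin{equation}\label{eq:boxlower}
 \max_{y\in\cB}\big|s\big((R^{u_j}y_j)_j\big)\big|\ge c\max_{m\in\supp s}R^{m\cdot u}.
\end{equation}
If $\vartheta<\infty$, apply this to the saturation of an optimizer of \eqref{eq:LP}. If $\vartheta=\infty$, the polyhedron $\cK$, which contains the origin, contains a ray $\R_+(u,w)$ with $m\cdot u>0$ for some $m\in\supp s$. By Lemma~\ref{lem:sat} we may take the ray saturated. Then (K3) forces $m'\cdot u=0$ for all $m'\in\cM$. So $\Phi$ stays bounded as $R\to\infty$, while \eqref{eq:boxlower} diverges.
\end{proof}

Together with \eqref{eq:order} and Proposition~\ref{prop:bound}, this gives the order of the two-sided tail. To obtain a limit we must exclude oscillation between scales. We use the following approximation for that purpose.

\begin{proposition}[Uniform semialgebraic approximation]\label{prop:approx}
Suppose that $\vartheta=\vartheta(s)<\infty$. For a suitable graded chart there is a constant $C$ with the following property. For every $\eps\in(0,1)$ there is a semialgebraic set $\cZ^\eps\subseteq\cZ$ such that each piecewise linear path $x$ admits $z'\in\cZ^\eps$ with
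\[
 |\Phi(z')-\Phi(x)|\le C\eps\,(1+|\Phi(x)|),\qquad |s(z')-s(x)|\le C\eps\,(1+|\Phi(x)|)^{\vartheta}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\subsection{The exact tail law}

If $0<\vartheta(s)<\infty$, put $\gamma=\gamma(s):=1/\vartheta(s)$. For $f\in\{s,-s,|s|\}$, define the \emph{tail budget}
\begin{equation}\label{eq:kappa}
 \kappa_*(f,\delta):=\inf\Big\{\lambda\cdot\delta:\ \lambda\in\R_+^{\cW},\ \sup_{x\in\cX}\big(f(x)_+^\gamma-\|\Phi(x)\|_\lambda\big)<\infty\Big\}.
\end{equation}

\begin{theorem}[Exact worst-case tail]\label{thm:main}
Assume (A). Let $\cW$ be complete, let $\delta\in(0,\infty)^{\cW}$, and let $\Phi$ be $P_0$-integrable. Let $s$ be a nonconstant score.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\vartheta(s)<\infty$. This holds, with $\gamma\ge1$, whenever $s=s_\ell$. Then $\gamma$ is rational, and
\[
 \lim_{b\to\infty}b^\gamma\,\fP_\delta(f\ge b)=\kappa_*(f,\delta)<\infty\qquad\text{for each }f\in\{s,-s,|s|\}.
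\]
\item In that case $0<\kappa_*(|s|,\delta)\le\kappa_*(s,\delta)+\kappa_*(-s,\delta)$. Both one-sided constants are positive if $s$ is odd in one of the signed coordinates, or is odd under reversing the signs of some channels of the path.
\item If $\vartheta(s)=\infty$, then $\inf_b\fP_\delta(|s|\ge b)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\vartheta=\vartheta(s)$. Corollary~\ref{cor:growth} gives $|s|^\gamma\le C(1+|\Phi|)$, so $\kappa_*(f,\delta)<\infty$. If $f$ is bounded above, both sides vanish. Otherwise put $p(b)=\fp_\delta(f\ge b)$. By Proposition~\ref{prop:bound}, it suffices to show that $b^\gamma p(b)\to\kappa_*(f,\delta)$.

\emph{Step 1: the upper limit.} If $f_+^\gamma\le C+\|\Phi\|_\lambda$, then $p(b)\le\lambda\cdot\delta/(b^\gamma-C)$ for large $b$. Hence $\limsup b^\gamma p(b)\le\kappa_*(f,\delta)$.

\emph{Step 2: the growth function has a limit.} Fix $\lambda\in(0,\infty)^{\cW}$, and set
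\[
 F(R):=\sup\{f(x)_+:x\in\cX,\ \|\Phi(x)\|_\lambda<R\},\qquad\sup\varnothing:=0 .
\]
The constraint is strict, so the supremum is the same over piecewise linear paths and over $\cZ$. Let $F_\eps\le F$ be the supremum over $\cZ^\eps$. The function $R^{-\vartheta}F_\eps(R)$ is semialgebraic, because $\vartheta$ is rational. It is bounded on $[1,\infty)$ by Corollary~\ref{cor:growth}. So it has a limit $c_\eps\le\liminf R^{-\vartheta}F(R)$. Proposition~\ref{prop:approx} gives, for $R\ge1$ and with $C$ independent of $\eps$,
\[
 F(R)\le F_\eps\big((1+C\eps)R\big)+C\eps R^\vartheta .
\]
Thus $\limsup R^{-\vartheta}F(R)\le(1+C\eps)^\vartheta\liminf R^{-\vartheta}F(R)+C\eps$. Letting $\eps\downarrow0$ shows that $R^{-\vartheta}F(R)$ converges.

\emph{Step 3: the lower limit.} Choose $b_k\to\infty$ with $b_k^\gamma p(b_k)\to\underline\kappa:=\liminf b^\gamma p(b)$. Rescaling minimizers gives $\lambda^k\ge0$ with
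\[
 \lambda^k\cdot\delta=b_k^\gamma p(b_k),\qquad\|\Phi\|_{\lambda^k}\ge b_k^\gamma\quad\text{on }\{f\ge b_k\}.
\]
Along a subsequence, $\lambda^k\to\lambda^\infty$ with $\lambda^\infty\cdot\delta=\underline\kappa$. Fix $\eps>0$ and apply Step~2 with $\lambda_I=\lambda_I^\infty+\eps$. For large $k$ we have $\lambda\ge\lambda^k$, and hence $F(b_k^\gamma)\le b_k$. So the limit in Step~2 is at most $1$. There is then $R_0>0$ with $F(R)^\gamma\le(1+\eps)R$ for all $R\ge R_0$. Taking $R=R_0+\|\Phi(x)\|_\lambda$ gives
\[
 f(x)_+^\gamma\le(1+\eps)\big(R_0+\|\Phi(x)\|_\lambda\big)\qquad\text{for all }x\in\cX .
\]
Therefore $\kappa_*(f,\delta)\le(1+\eps)(\underline\kappa+\eps|\delta|)$. Let $\eps\downarrow0$.

(ii) If $\kappa_*(f,\delta)=0$, then $f_+^\gamma\le C_\eps+\eps|\Phi|$ on $\cZ$ for every $\eps>0$. For $f=|s|$ this contradicts Corollary~\ref{cor:growth}. Subadditivity follows from $|s|^\gamma=s_+^\gamma+(-s)_+^\gamma$. If $s$ is odd in a signed coordinate, the symmetry of $\cB$ makes \eqref{eq:boxlower} hold with either $s$ or $-s$ in place of $|s|$. The same contradiction then applies to both. Reversing channels preserves every $|\phi_I|$, so in the last case $\kappa_*(s,\delta)=\kappa_*(-s,\delta)$.

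(iii) By Corollary~\ref{cor:growth}, the infimum of $|\Phi|$ over $\{|s|\ge b\}$ is bounded in $b$. Apply \eqref{eq:order} and \eqref{eq:sandwich}.
\end{proof}

When $\kappa_*(s_\ell,\delta)>0$, the least threshold with worst-case exceedance probability at most $\eps$ is asymptotic to $(\kappa_*/\eps)^{1/\gamma}$ as $\eps\downarrow0$. The relaxed bound gives $\kappa/\eps$. The relaxation can also lose a constant factor when $\gamma=1$.

\begin{corollary}[Size of the relaxation gap]\label{cor:gap}
For complete $\cW$, every $\ell\ne0$, every positive budget vector and every baseline with integrable features,
\[
 \limsup_{b\to\infty}\frac{\fP_\delta(s_\ell\ge b)}{\fV_\delta(\ell,b)}\le\frac{1}{\kappa(\ell,\delta)}\sum_{I:\ \vartheta(\phi_I)=1}|\ell_I|\delta_I .
\]
For $\cW=\cW_N$, no word of length at most $N/2$ occurs in the sum.
\end{corollary}

\begin{proof}
If $\vartheta(\phi_I)<1$, then $|\phi_I|\le C_\eps+\eps|\Phi|$ for every $\eps>0$. Hence $(s_\ell)_+\le C'_\eps+\|\Phi\|_\lambda$ with $\lambda_I=|\ell_I|\mathbf 1_{\{\vartheta(\phi_I)=1\}}+\eps$. Argue as in Step~1 and apply Proposition~\ref{prop:bound}. If $\cW=\cW_N$ and $2|I|\le N$, then $2m\in\cM$ for all $m\in\supp\phi_I$, so $\vartheta(\phi_I)\le1/2$.
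\end{proof}

Thus, once the score uses a word with $\vartheta(\phi_I)<1$, no choice of positive budgets removes the gap at high thresholds.

\section{Examples}
\label{sec:examples}

We solve the growth program for scalar paths and for a family of multichannel scores, and then compute two constants. We use the Lyndon chart.

\subsection{Closed-form exponents}

\begin{proposition}[Scalar paths]\label{prop:scalar}
Let $d=1$ and $\cW=\cW_N$ with $N\ge3$. Let $q$ be the largest even integer smaller than $N$. For a monomial $z^m$, let $i(m)$ be the power of the terminal value, and let $k(m)$ be the sum of all letters $\alpha\in\{0,\dots,N-1\}$ in its other factors, with multiplicity. Then, for nonconstant $s_\ell$,
\[
 \frac1{\gamma(s_\ell)}=1\wedge\max_{m\in\supp s_\ell}\max\Big\{\frac{k(m)}q,\ \frac{i(m)}N+\frac{(q+1)k(m)}{Nq}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $m\in\cM$, and write $i=i(m)$ and $k=k(m)$. If $k>q$, then $N$ is even and $z^m=z_{N-1}$. The pair with $u_{N-1}=w_{N-1}=1$ and all other entries zero lies in $\cK$. So this monomial has value $1$, as claimed.

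Let $k\le q$. For $(u,w)\in\cK$, let $v$ be the terminal entry of $u$, and let $a=w_q/q$. Convexity gives $w_\alpha\le\alpha a$ for $\alpha\le q$, so $m\cdot u\le iv+ka$. Condition (K3) includes
\[
 Nv\le1,\qquad (N-1-q)v+qa\le1 .
\]
On this polygon, $iv+ka$ is largest at $(v,a)=(0,1/q)$ or at $(v,a)=(1/N,(q+1)/(Nq))$.

Both values are attained in $\cK$. Put $w_\alpha=\alpha a$. Put $u_L=w(L)$ if all letters of $L$ are at most $q$, and $u_L=0$ otherwise. Condition (K3) is immediate for monomials $m'\in\cM$ with $k(m')=0$ or $k(m')>q$. For the others, $i(m')\le N-1-k(m')$ and $v\le a$ give $m'\cdot u\le(N-1-q)v+qa=1$.
\end{proof}

For $N=4$ this gives the table in the introduction. All four upper-tail constants there are positive by Theorem~\ref{thm:main}(ii): the first three scores are odd in a signed coordinate, and the last is nonnegative. The terminal value has exponent $N$ and the time average has exponent $q$. Passing from level three to level four therefore does not improve the rate for the average.

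\begin{example}[Areas and their time averages]
Let $d$ be arbitrary, let $\cW=\cW_N$, and let $J$ be a spatial Lyndon word of length $j<N$. The constraint $\lfloor N/j\rfloor u_J\le1$ is attained with all other entries zero, so $\gamma(S^J)=\lfloor N/j\rfloor$. For the time average,
\[
 \gamma\Big(\int_0^1S^J_{0,t}\,dt\Big)=\max\{k\in\N\setminus\{0\}:kj+c_k\le N\},\qquad c_k=\begin{cases}2,&k\ge3\text{ odd},\\1,&\text{otherwise}.\end{cases}
\]
To see this, let $k$ be the maximum and let $e\in\cL$ be the unit vector at $J$, so that the score is $z_e$. The set $\cM$ contains the exponent of $z_{ke}$ if $c_k=1$, and that of $z_{(k-1)e}z_e$ if $c_k=2$. With (K1) and (K2) this gives $ku_e\le1$. Conversely, take $w_\alpha=\alpha_J/k$. Set $u_\alpha=w_\alpha$ for even letters and for $e$, and set all other entries of $u$ to zero. A monomial with $m\cdot u=k'/k>0$ has $|\tau(m)|\ge k'j+c_{k'}$, so (K3) holds. Both scores are signed coordinates, so both of their tails have these exponents.
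\end{example}

\subsection{Explicit constants}

\begin{example}[The time average at level three]
Let $d=1$, $\cW=\cW_3$ and $r_I=1$, and let $s=\int_0^1x_t\,dt$. Then
\[
 \fP_\delta(s\ge b)\sim\frac{\min\{2\delta_{XXt},\ \delta_{XtX},\ 2\delta_{tXX}\}}{b^2},\qquad\text{whereas}\qquad\fV_\delta\sim\frac{\delta_{Xt}}b .
\]
Indeed, $\gamma=2$, and with $V=\int_0^1x_t^2\,dt\ge s^2$ we have
\[
 2S^{XXt}=V,\qquad S^{XtX}=x_1s-V,\qquad 2S^{tXX}=x_1^2-2x_1s+V .
\]
Here $x_1^2+|x_1s|\le C(1+|\Phi|)^{5/6}$. So each identity gives an admissible $\lambda$ in \eqref{eq:kappa} after adding an arbitrarily small constant vector, and $\kappa_*$ is at most the stated minimum. Conversely, consider paths that move quickly to level $b$, stay there, and return quickly to $0$. In the limit $s=b$, $V=b^2$, and all coordinates other than these three are $O(b)$. Every admissible $\lambda$ thus satisfies $\lambda_{XXt}/2+\lambda_{XtX}+\lambda_{tXX}/2\ge1$, which gives the reverse inequality. The only budget that enters the relaxed bound does not appear in the true asymptotics.
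\end{example}

\begin{example}[A sparse word set]
Section~5.2.2 of \citet{IS} uses $\cW=\{Xt,Xtt,XXt,XXXt\}$ and
\[
 s=-0.25\,\phi_{Xt}-0.20\,\phi_{Xtt}+0.20\,\phi_{XXt}-0.35\,\phi_{XXXt}.
\]
This word set is not complete, but Proposition~\ref{prop:bound} gives
\[
 \fP_\delta(s\ge b)\sim(0.20\,\delta_{XXt}+0.35\,\delta_{XXXt})/b .
\]
For the upper bound, $|S^{Xt}|$ and $|S^{Xtt}|$ are at most $(2S^{XXt})^{1/2}$. Hence $s\le C_\eps+(0.20+\eps)|\phi_{XXt}|+0.35|\phi_{XXXt}|$. For the lower bound, take a nonzero piecewise linear path with $\int_0^1x_t^3\,dt=0$, and the path $x_t=-t$. Scale each by a positive factor so that $s=b$. The vectors $(|\phi_I|/b)_I$ tend to $e_{XXt}/0.20$ and $e_{XXXt}/0.35$, respectively. A minimizer $\lambda$ for $\fp_\delta(s\ge b)$ is $O(1/b)$, so it has $b\lambda_{XXt}\ge0.20-o(1)$ and $b\lambda_{XXXt}\ge0.35-o(1)$.
\end{example}

\section{Conclusion and Further Work}
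\label{sec:conclusion}

Worst-case tails under Sig-OT ambiguity are governed by the growth of the score on realizable signatures. For complete word sets, the rate $1/b$ and the effective budget $\kappa$ of the relaxation are replaced by the exact rate $b^{-\gamma}$ and the tail budget $\kappa_*$.

Three questions remain. The constant \eqref{eq:kappa} is variational, and a general numerical method for it would be useful. For incomplete word sets, Proposition~\ref{prop:bound} gives an exact equivalent, but we have no formula for the exponent. Finally, our inner boxes use arbitrary piecewise linear paths. On a restricted path space, such as one in which a channel is the running maximum of another, the upper bounds persist but the tail may be lighter.

\appendix

\section{Proof of Proposition~\ref{prop:box}}
\label{app:box}

Identify $\R^{\cL}$ with the first layer of the Lie algebra of $\cG$. For $y\in\R^n$, let $\mathbf v(y)=(y^\alpha)_{\alpha\in\cL}$. Let $\cC$ be the cone of finite nonnegative combinations of these vectors, and put
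\[
 \cE_K:=\{\exp(c_1)\cdots\exp(c_K):c_i\in\cC\},\qquad
 \cZ_K:=\R^n\times\{(\eta_L(g))_{L\ne\zero}:g\in\cE_K,\ g^{\zero}=1\}.
\]
The factor $\R^n$ holds the terminal coordinates.

\begin{lemma}[Realization]\label{lem:real}
The set $\cZ_K$ is semialgebraic and is contained in $\cZ$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $|\cL|$ generators suffice for each element of $\cC$. So $\cC$, and with it $\cZ_K$, is semialgebraic.

The set $\cZ$ is closed. By the product formula $\exp(a+b)=\lim_k(\exp(a/k)\exp(b/k))^k$, it suffices to treat $g=\prod_{i=1}^k\exp(t_i\mathbf v(y_i))$ with $t_i\ge0$ and $\sum_it_i=1$, together with an arbitrary terminal vector $y$. By Proposition~\ref{prop:standard} and Chen's identity, there is a piecewise linear path whose running coordinates $\xi$ visit $y_1,\dots,y_k$ in order and end at $y$. Traverse it in total time $\eps$, and in addition pause for time $(1-\eps)t_i$ at $y_i$. The terminal value and the range of $\xi$ do not depend on $\eps$. As $\eps\downarrow0$, the derivative $\dot Y=\mathbf v(\xi)$ converges boundedly and almost everywhere to the step function that equals $\mathbf v(y_i)$ for a time $t_i$. So the signature of $Y$ converges to $g$.
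\end{proof}

Let $\Gamma$ be the finite group of dilations $\Delta_\sigma$ with $\sigma\in\{\pm1\}^{\cL}$ and $\sigma_\alpha=1$ for all even $\alpha$. Let $\mathfrak h$ and $\mathfrak m$ be the spans of the $P_L$ with $L$ balanced and unbalanced, respectively. The character $\sigma\mapsto\sigma^L$ is trivial exactly when $L$ is balanced. This has three consequences:
\begin{itemize}
\item $H:=\exp\mathfrak h$ is the subgroup of fixed points of $\Gamma$;
\item $\sum_{\varphi\in\Gamma}\varphi(b)=0$ for every $b\in\mathfrak m$;
\item in every graded chart, $\eta_L$ vanishes on $H$ when $L$ is unbalanced.
\end{itemize}
Call $\rho\in(0,\infty)^{\cL}$ \emph{log-convex} if $\log\rho$ satisfies \eqref{eq:convex}.

\begin{lemma}[A uniform open subset of the moment cone]\label{lem:cone}
There is a nonempty, open, $\Gamma$-invariant set $U\subset\{c\in\R^{\cL}:c_{\zero}>0\}$ such that $\Delta_\rho U\subseteq\cC$ for every log-convex $\rho$.
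\end{lemma}

\begin{proof}
Let $\Lambda=4|\cL|$ and $\omega_\alpha=\Lambda^{\alpha\cdot\alpha}$. Fix a log-convex $\rho$, with slopes $v_\alpha$ as in \eqref{eq:convex}. Given $\alpha$, put $y_J=\exp(v_{\alpha,J})\Lambda^{2\alpha_J}$ and $t=\rho_\alpha\omega_\alpha/y^\alpha$. Then
\[
 0<ty^\beta\le\rho_\beta\,\omega_\beta\,\Lambda^{-(\beta-\alpha)\cdot(\beta-\alpha)}\qquad(\beta\in\cL),
\]
with equality at $\beta=\alpha$. So the convex cone $\cC'=\Delta_{\rho\omega}^{-1}\cC$ contains a vector within $1/\Lambda$ of the unit vector $e_\alpha$ in the supremum norm. If $\alpha$ is not even, change the sign of one $y_J$ with $\alpha_J$ odd. This gives a vector of $\cC'$ within $1/\Lambda$ of $-e_\alpha$.

Let $c^*=\sum_{\alpha\text{ even}}e_\alpha$. In the closed unit ball about $c^*$, the entries at even letters lie in $[0,2]$ and the others lie in $[-1,1]$. Every point of this ball is therefore within $2|\cL|/\Lambda=1/2$ of $\cC'$. Hence
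\[
 \sup_{c\in\cC'}a\cdot c\ge a\cdot c^*+|a|/2\qquad\text{for all }a\in\R^{\cL}.
\]
So the closure of $\cC'$ contains the open ball $B$ of radius $1/2$ about $c^*$. A convex subset of $\R^{\cL}$ has the same interior as its closure, so $B\subseteq\cC'$. The set $U=\Delta_\omega B$ does not depend on $\rho$ and has the required properties.
\end{proof}

\begin{lemma}[A symmetric interior point]\label{lem:sym}
There are an integer $K_0$, an open set $O\subseteq\cG$ and a point $h\in O\cap H$ with $h^{\zero}=1$, such that $\Delta_\rho O\subseteq\cE_{K_0}$ for every log-convex $\rho$.
\end{lemma}

\begin{proof}
Let $\mathcal S_k$ be the interior of $\{\exp(t_1c_1)\cdots\exp(t_kc_k):t_i>0,\ c_i\in U\}$, and let $\mathcal S=\bigcup_k\mathcal S_k$. This set is closed under products and under $\Gamma$.

It is also nonempty. Among all $k$, all $c_1,\dots,c_k\in U$ and all $t\in(0,\infty)^k$, choose data for which the map $t\mapsto\prod_i\exp(t_ic_i)$ has maximal rank at $t$. The rank is constant nearby, so the local image is a submanifold. Every left-invariant field $c\in U$ is tangent to it, since otherwise appending $\exp(t'c)$ with small $t'>0$ would increase the rank. The brackets of these fields are then tangent too. They span the Lie algebra, because $U$ spans the first layer. So the submanifold is open.

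Let $\cG_k$ be the normal subgroup of exponentials of Lie elements with no terms of degree below $k$. We show by induction that $\mathcal S$ meets $H\cG_k$ for $k=1,\dots,N+1$. For $k=1$ this says that $\mathcal S\ne\varnothing$. Let $g\in\mathcal S\cap H\cG_k$. Modulo $\cG_{k+1}$, the subgroup $\cG_k$ is central. So $g\equiv h_1\exp(b)$ with $h_1\in H$ and $b\in\mathfrak m$ homogeneous of degree $k$. In any order of the factors,
\[
 \prod_{\varphi\in\Gamma}\varphi(g)\equiv h_1^{|\Gamma|}\exp\Big(\sum_{\varphi\in\Gamma}\varphi(b)\Big)=h_1^{|\Gamma|}\pmod{\cG_{k+1}}.
\]
The left side lies in $\mathcal S$, which completes the induction.

Since $\cG_{N+1}$ is trivial, some $h\in H$ lies in some $O=\mathcal S_{K_0}$. Lemma~\ref{lem:cone} gives $h^{\zero}>0$ and $\Delta_\rho O\subseteq\cE_{K_0}$. Positive multiples of log-convex vectors are log-convex, so we may dilate $O$ and $h$ by the scalar $1/h^{\zero}$.
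\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
(i) We have $R\ge2$, because $0\in\cM$. Let $\rho_\alpha=1\vee\int_0^1|\xi^\alpha|\,dt$, and define $(u,w)$ by
\[
 R^{w_\alpha}=\rho_\alpha,\qquad R^{u_J}=1\vee|z_J|,\qquad R^{u_L}=\rho^L\wedge(1\vee|z_L|).
\]
H\"older's inequality gives (K1). For even $\alpha\ne\zero$ we have $z_\alpha=\int_0^1|\xi^\alpha|\,dt$, so (K2) holds. For $m\in\cM$,
\[
 R^{m\cdot u}\le\prod_j(1\vee|z_j|)^{m_j}=|z^{m'}|\le R,
\]
where $m'\in\cM$ keeps only the entries of $m$ with $|z_j|>1$. This is (K3). The path $\Delta_\rho^{-1}Y$ has length at most $|\cL|$, so its signature lies in a fixed compact set. Hence $|z_L|\le C\rho^L$, and so $|z_j|\le CR^{u_j}$ for all $j$. Lemma~\ref{lem:sat} makes the pair saturated and only increases $u$.

(ii) Take $O$ and $h$ from Lemma~\ref{lem:sym}. Choose a compact box $\cB'$ with nonempty interior, centered at $(\eta_L(h))_{L\ne\zero}$, such that $\{1\}\times\cB'\subseteq\eta(O)$. Its center is zero in every unbalanced coordinate. Put $\cB=[-1,1]^n\times\cB'$.

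Let $y\in\cB$ and $R\ge1$, and let $(u,w)$ be saturated. The factor $R^{u_L-w(L)}$ equals $1$ for balanced $L$ and lies in $(0,1]$ otherwise. So $(R^{u_L-w(L)}y_L)_L\in\cB'$. These are the coordinates of some $g\in O$ with $g^{\zero}=1$. With $\rho=R^w$, the element $\Delta_\rho g$ lies in $\cE_{K_0}$, has $\zero$-coordinate $1$, and satisfies $\eta_L(\Delta_\rho g)=R^{u_L}y_L$. Apply Lemma~\ref{lem:real}.
\end{proof}

\section{Proof of Proposition~\ref{prop:approx}}
\label{app:approx}

A polygonal approximation of the moment path changes $z_L$ by a small multiple of $R^{w(L)}$. This is too large when cancellation makes $u_L<w(L)$. We correct the polygon so that all unbalanced coordinates are matched exactly, before a final rescaling of time.

\emph{Step 1: the chart.} Consider the map $\mathfrak h\times\mathfrak m\to\cG$ given by $(a,b)\mapsto\exp(a)\exp(b)$. By the Baker--Campbell--Hausdorff formula, the degree-$k$ part of $\log(\exp(a)\exp(b))$ is $a_k+b_k$ plus a polynomial in the parts of lower degree. The map is therefore a bijection with polynomial inverse. It commutes with all dilations. So the coefficients $\eta_L$ of $a+b$ in the basis $(P_L)$ form a graded chart. Since $H$ is a subgroup,
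\begin{equation}\label{eq:invariance}
 \eta_L(h'g)=\eta_L(g)\qquad\text{for }h'\in H,\ g\in\cG\text{ and unbalanced }L .
\end{equation}
We use this chart. It gives the same $\vartheta(s)$ as any other, by Corollary~\ref{cor:growth}.

\emph{Step 2: the polygon.} Given $x$, take $R$ and $(u,w)$ from Proposition~\ref{prop:box}(i), and let $\rho=R^w$. The path $\widetilde Y=\Delta_\rho^{-1}Y$ has length at most $|\cL|$ and signature $\widetilde g=\Delta_\rho^{-1}g(x)$. Cut it into $k$ pieces of equal length, and let $\widetilde g_k$ be the product of the exponentials of their increments. On each piece, the signature and this exponential agree in degrees $0$ and $1$, and so differ by $O(k^{-2})$. All partial products are signatures of paths of length at most $|\cL|$, and so are bounded. Telescoping gives
\begin{equation}\label{eq:polygon}
 |\widetilde g\,\widetilde g_k^{-1}-1|\le C/k,\qquad\text{uniformly in }x .
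\end{equation}
The mean of the continuous curve $\mathbf v(\xi(t))$ over an interval lies in the convex hull of its range. Every increment of $Y$ therefore lies in $\cC$, and $\Delta_\rho\widetilde g_k\in\cE_k$.

\emph{Step 3: the correction.} Take $O$, $h$ and $K_0$ from Lemma~\ref{lem:sym}, and let $h_\eps=\Delta_\eps h\in H$. The set $\Delta_\eps O$ is a neighborhood of $h_\eps$. By \eqref{eq:polygon}, there is $k=k(\eps)$, independent of $x$, with $h_\eps\widetilde g\,\widetilde g_k^{-1}\in\Delta_\eps O$. Since $\eps\rho$ is log-convex,
\[
 g'':=(\Delta_\rho h_\eps)\,g(x)=\Delta_\rho\big(h_\eps\widetilde g\,\widetilde g_k^{-1}\big)\,\Delta_\rho\widetilde g_k\in\cE_K,\qquad K:=K_0+k(\eps).
\]
As $\Delta_\rho h_\eps\in H$, identity \eqref{eq:invariance} gives $\eta_L(g'')=z_L(x)$ for unbalanced $L$. For balanced $L\ne\zero$,
\[
 |\eta_L(g'')-z_L(x)|=\rho^L\,|\eta_L(h_\eps\widetilde g)-\eta_L(\widetilde g)|\le C\eps\rho^L=C\eps R^{u_L}.
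\]
Here we used that $\widetilde g$ lies in a fixed compact set, that $|h_\eps-1|\le C\eps$, and that $(u,w)$ is saturated.

\emph{Step 4: the horizon.} Since $\rho_{\zero}=1$, the $\zero$-coordinate of $g''$ is $1+\eps$. So $g'=\Delta_{1/(1+\eps)}g''$ lies in $\cE_K$, has $\zero$-coordinate $1$, and satisfies $\eta_L(g')=(1+\eps)^{-|L|}\eta_L(g'')$. Let $z'$ have the terminal coordinates of $x$ and the coordinates $z'_L=\eta_L(g')$. Then $z'$ lies in $\cZ^\eps:=\cZ_K$, a semialgebraic subset of $\cZ$ by Lemma~\ref{lem:real}. Moreover,
\[
 |z_j(x)|\le CR^{u_j},\qquad|z_j'-z_j(x)|\le C\eps R^{u_j}\qquad(j\in\cJ),
\]
with $C$ independent of $x$ and $\eps$. Hence $|(z')^m-z(x)^m|\le C\eps R^{m\cdot u}$ for $m\in\cM\cup\supp s$. We have $m\cdot u\le1$ on $\cM$ and $m\cdot u\le\vartheta$ on $\supp s$. Since $R\le C(1+|\Phi(x)|)$ by \eqref{eq:norm}, both estimates follow.\qed

\section{An Exponentially Light Upper Tail}
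\label{app:exp}

Theorem~\ref{thm:main} allows one of the one-sided constants to vanish. The following example shows that this case cannot be covered by a larger exponent. Let $d=1$ and $\cW=\cW_9$. Write $a=x_1$ and $y_t=\int_0^tx_v\,dv$, and set
\[
 s(x):=a-a^2\int_0^1(x_t-ay_t-1)^2\,dt .
\]
By the shuffle identity, $s=s_\ell$ for some $\ell\in\R^{\cW}$.

\begin{proposition}[No one-sided power law in general]
For every positive budget vector and every baseline with integrable features, there are $c,C>0$ such that
\[
 c\,e^{-9b}\le\fP_\delta(s\ge b)\le C\,b\,e^{-b}\qquad\text{for all large }b .
\]
\end{proposition}

\begin{proof}
Let $x$ be piecewise linear with $s(x)>0$, and put $\psi_t=x_t-ay_t-1$. Then $a\ge s(x)$ and $\|\psi\|_{L^2}^2\le1/a$. Solving $\dot y=ay+1+\psi$ and using the Cauchy--Schwarz inequality gives
\[
 S^{Xt}=y_1=\int_0^1e^{a(1-t)}(1+\psi_t)\,dt\ge\frac{e^a}a\Big(1-e^{-a}-\frac1{\sqrt2}\Big).
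\]
By (A), this inequality and $a\ge s$ extend to all $x\in\cX$ with $s(x)>0$. For $b\ge2$ we obtain $S^{Xt}\ge e^b/(7b)$ on $\{s\ge b\}$.

Conversely, let $a=b+1$. The function $x_t=e^{at}$ solves $x_t-ay_t-1=0$. Approximate it in $L^2$ by piecewise linear paths that start at $0$, end at $a$, and are bounded by $e^a$. A close enough approximation has $s\ge b$, and $|\Phi|\le Ce^{9a}$ by Lemma~\ref{lem:normal}. Now apply \eqref{eq:order} and Proposition~\ref{prop:bound}.
\end{proof}

For this score the relaxed bound \eqref{eq:relaxed} is exponentially larger than the true value, while the bound \eqref{eq:B} remains asymptotically exact.

\end{document}
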